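# When Augmentation Errors Compound: The Evaluation Game on High-Dimensional Tori

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is fine-tuned on its auditor's queries can come to pass an audit without being repaired. The Evaluation Game of Wang et al. measures how quickly this happens. On the circle, once the generalization range $\varepsilon$ exceeds a threshold $\varepsilon_{\rm sat}$, batch augmentation covers an orbit of $p$ queries in $O(\log p)$ rounds, provided the trainer's group has order at most $p$. We study how far this bound extends to finite translation groups of any size on flat tori.

Fix $K>1$ and assume $\varepsilon\ge K\varepsilon_{\rm sat}$. For prime $p$ and one new query per round, the worst-case covering time over all dimensions and query orders is $\Theta((p\log p)^{1/\lceil K^2\rceil})$. The one exception is the range $\sqrt2<K\le\sqrt3$, where we only place the exponent between $1/3$ and $2/5$. In dimension $d$ the covering time is $O(\log p+d\log 2d)$, which is nearly optimal: from Reed–Muller codes we construct games with $\log p=d^{o(1)}$ in which a black-box evaluator wins for $d^{1-o(1)}$ rounds with high probability. In all these games, full augmentation covers the orbit in one round.

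## 1 Introduction

Safety audits of language models reveal their own test cases. A trainer can fine-tune on the prompts it receives, and on transformed copies of them, until the evaluator finds no more failures. Wang, Garcia Bourrée, Kermarrec and Corruble [1] model this process as a game in which each player has a group of transformations and each training point protects a ball of radius $\varepsilon$. Their model of ordinary fine-tuning is *batch augmentation*: one transformation per round, applied to as much stored data as the trainer wishes.

The regime most favorable to the trainer is *saturation*, where it can imitate every transformation of the evaluator with error below $\varepsilon$. On the circle, repeated doubling then exhausts the evaluator's orbit in logarithmically many rounds. Wang et al. observe that errors do not compound in this argument, because the doubling generates the trainer's whole group. They leave higher-dimensional tori untreated.

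In high dimension the trainer's group can be too large to generate, and the errors of different imitations can point in different directions. The trainer must then choose a few transformations whose compositions are both numerous and accurate. We determine the cost of this choice for finite translation groups, in terms of the slack $K$ in the condition $\varepsilon\ge K\varepsilon_{\rm sat}$. Our contributions are the following.

1) **A game with a phase transition at each square root.** For each large prime $p$ we construct a game on $\mathbb T^p$ with a cyclic evaluator group of order $p$. Against the cyclic walk of [1], batch augmentation takes $\Theta(\kappa p^{1/\kappa})$ rounds, where $2\le\kappa=\lceil K^2\rceil\le\log_2p$ (Theorem 4.1).

2) **Matching upper bounds.** For fixed $K>1$ outside $(\sqrt2,\sqrt3]$, this construction with its worst query order is extremal among flat tori, up to a constant factor (Theorem 4.2). The slack needed to restore a logarithmic bound in every dimension has order $\sqrt{\log p}$ (Corollary 4.3).

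3) **Nearly linear dependence on the dimension.** For every fixed $K>1$, the covering time on a flat torus of dimension $d$ is $O(\log p+d\log2d)$. It can be $d^{1-o(1)}$ even when $\log p=d^{o(1)}$ (Theorem 4.4).

4) **Winning strategies for a black-box evaluator.** Both constructions give randomized evaluators that meet the victory condition of [1] with high probability, for the same duration up to logarithmic factors, without using any feedback (Corollary 4.5).

## 2 Background and related work

**Multi-round evaluation.** The closest work is [1]. For saturated circle games it obtains covering times of one round under full augmentation and $O(\log p)$ rounds under batch augmentation, the latter when the trainer's group has order at most $p$. We know of no earlier superlogarithmic lower bound for batch augmentation in saturation. Shirali et al. [2] analyze dynamic benchmarks through classification risk. Majumdar and Chavan [3] bound the time needed to repair an attack surface when each repair clears a prescribed region. Neither model involves composing transformations.

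**Augmentation by few group elements.** Chen et al. [4] treat augmentation as averaging over a group. Logarithmically many random elements suffice to cover a finite abelian group by subset sums [5], and also to approximate a group average [6]. These bounds depend on the size of the group being used. Here one group must approximately cover another, much smaller one.

**Additive combinatorics.** Our trainers combine several known ideas: random additive bases [5, 7], the variance computation in Maurey's empirical method [8], and the maximal dissociated sets used in covering arguments such as Chang's [9]. Counting vectors in a subspace by coordinate projection is a device used by Odlyzko [10]. The logarithm in Theorem 4.2 comes from sets that cover inefficiently by translates [11, 12]; we prove the version we need.

**Locally testable codes.** Our second construction relies on the analysis of the Reed–Muller test by Bhattacharyya et al. [13]. Barak et al. [14] used this test to build the short code, and Gopalan et al. [15] showed how a local test embeds the cosets of a code into $\ell_1$. We use that embedding. The step we add is a bound on the number of low-weight cosets in a subspace (Lemma A.7). For cosets of weight one, such bounds follow from Wei's generalized Hamming weights [16].

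## 3 Framework: saturated translation games

### 3.1 Game description

We use the rules of [1]. The query space $X$ is an abelian group with a translation-invariant metric. The evaluator and the trainer have finite subgroups $G$ and $H$ of $X$, with $|G|=p\ge2$.

The evaluator starts from $\{0\}$, so its orbit is $G$. In round $n\ge0$ it may enlarge its dataset by one $G$-translate of a subset of that dataset. It then sends a batch $E_n$ of points that it holds.

The trainer starts from $D_0=\emptyset$ and has one of three budgets.

- **Batch:** $D_{n+1}=D_n\cup E_n\cup(h_n+C_n)$, with $h_n\in H$ and $C_n\subseteq D_n\cup E_n$.
- **Single:** the same update with $|C_n|=1$.
- **Full:** $D_{n+1}=H+(D_n\cup E_n)$.

A point is *covered* at round $n$ if its distance to $D_n$ is less than $\varepsilon$. The miss ratio $r_n$ is the uncovered fraction of $E_n$, and is zero for an empty batch. Given $\rho\in[0,1)$, the evaluator *wins for $N$ rounds* if $r_n>\rho$ for all $n<N$.

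A *schedule* is an enumeration of $G$, sent at the rate of one query per round. The *cyclic walk* is the schedule $0,1,2,\dots$ in $\mathbb Z/p\mathbb Z$. For a given schedule, $N^\bullet_{\rm orbit}$ is the first round at which a trainer with budget $\bullet$, knowing the schedule, can have all of $G$ covered.

### 3.2 Saturation with slack

As on the circle, set
$$\varepsilon_{\rm sat}=\max_{a\in G}\min_{h\in H}\operatorname{dist}(a,h).$$
For $K>1$, we call the game *$K$-saturated* if $\varepsilon>0$ and $\varepsilon\ge K\varepsilon_{\rm sat}$. Every such game has $N^{\rm full}_{\rm orbit}=1$.

A *flat torus* is a quotient of Euclidean space $\mathbb R^d$ by a full-rank lattice. We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the Euclidean metric unless stated otherwise.

## 4 Theoretical analysis on high-dimensional tori

**Set up.** Let $p$ be an odd prime and $R=(p-1)/2$. For $x\in\mathbb F_p$ and $y\in\mathbb F_p^R$, put
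$$[x,y]=\tfrac1p(\underbrace{x,\dots,x}_{R+1},y_1,\dots,y_R)\in\mathbb T^p,\qquad \pi(y)=\sum_{a=1}^Ra\,y_a.$$
The *orthogonal game* has groups
$$G=\{[x,0]:x\in\mathbb F_p\},\qquad H=\{[\pi(y),y]:y\in\mathbb F_p^R\}.$$
We identify $G$ with $\mathbb F_p$. For $1\le a\le R$, the trainer imitates $\pm a$ by $\pm[a,\mathbf 1_a]$, where $\mathbf 1_a$ is the $a$-th unit vector. Since $G\cap H=\{0\}$, we have $\varepsilon_{\rm sat}=1/p$.

**Example.** Take $p=4093$ and $K=1.4$. The imitations of $1$ and $2$ are each accurate enough, but their sum is at distance $\sqrt2/p>\varepsilon$ from $3$. Doubling therefore fails at its first composition. Lemma A.2 shows that every batch strategy needs at least $45$ rounds. The circle bound of [1] for the same orbit size is $12$.

**Phase-diagram table.** Table 1 summarizes the results. All proofs are in Appendix A.

*Table 1: Worst-case covering times over $K$-saturated games and schedules, for fixed $K>1$. Rows 2–5 are for primes $p\to\infty$ and unrestricted dimension.*

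| Query space | Condition | $N^{\rm full}_{\rm orbit}$ | $N^{\rm batch}_{\rm orbit}$ |
|---|---|---|---|
| Circle [1] | $\lvert H\rvert\le p$ | $1$ | $O(\log p)$ |
| Flat tori | $1<K\le\sqrt2$ | $1$ | $\Theta((p\log p)^{1/2})$ |
| Flat tori | $\sqrt2<K\le\sqrt3$ | $1$ | $\Omega((p\log p)^{1/3})$ and $O((p\log p)^{2/5})$ |
| Flat tori | $K>\sqrt3$ | $1$ | $\Theta((p\log p)^{1/\lceil K^2\rceil})$ |
| Any invariant metric | $K>1$ | $1$ | $\Theta((p\log p)^{1/\lceil K\rceil})$ |
| Flat tori of dimension $d\to\infty$ | $\log p\le\sqrt d$ | $1$ | $d^{1\pm o(1)}$ |

**Theorem 4.1 (The orthogonal game).** *In the orthogonal game, let $\varepsilon=K\varepsilon_{\rm sat}$ and $\kappa=\lceil K^2\rceil$, with $2\le\kappa\le\log_2p$. Against the cyclic walk,*
$$N^{\rm full}_{\rm orbit}=1,\qquad \tfrac1{44}\,\kappa p^{1/\kappa}\le N^{\rm batch}_{\rm orbit}\le\kappa p^{1/\kappa}+1,\qquad N^{\rm single}_{\rm orbit}=\lceil p/2\rceil .$$
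*The lower bounds hold for every schedule. With the $\ell_1$ metric on $\mathbb T^p$, the same statements hold with $\kappa=\lceil K\rceil$.*

The exponent has a simple reading. An accurate training point is the sum of one absorbed query and at most $\kappa-1$ imitations. After $n$ rounds there are only $O_\kappa(n^\kappa)$ such points, even if the trainer plays inaccurate transformations whose errors cancel later.

**Theorem 4.2 (Worst case in the orbit size).** *Fix $K>1$.*

*(i) In every $K$-saturated game on a flat torus and for every schedule, $N^{\rm batch}_{\rm orbit}=O_K((p\log p)^{\theta})$. Here $\theta=1/\lceil K^2\rceil$ if $\lceil K^2\rceil\ne3$, and $\theta=2/5$ otherwise. For an arbitrary invariant metric the bound holds with $\theta=1/\lceil K\rceil$.*

*(ii) In both versions of Theorem 4.1, for every large prime $p$, some schedule has $N^{\rm batch}_{\rm orbit}=\Omega_K((p\log p)^{1/\kappa})$.*

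In particular, the worst-case exponent on flat tori jumps at $K=\sqrt j$ for every integer $j\ge2$.

**Corollary 4.3 (Slack needed for logarithmic time).** *In a $K$-saturated game on a flat torus with $K^2\ge8\lceil\log_2p\rceil+24$, every schedule has $N^{\rm batch}_{\rm orbit}\le2\lceil\log_2p\rceil+6$. If $1<K^2=o(\log p)$, the orthogonal game with $\varepsilon=K\varepsilon_{\rm sat}$ has $N^{\rm batch}_{\rm orbit}=\omega(\log p)$.*

**Dependence on the dimension.** For large $K$, the covering time of the orthogonal game is a small power of its dimension. A different construction makes it nearly linear.

**Theorem 4.4 (Worst case in the dimension).** *Fix $K>1$.*

*(i) In every $K$-saturated game on a flat torus of dimension $d$ and for every schedule, $N^{\rm batch}_{\rm orbit}=O_K(\log p+d\log2d)$.*

*(ii) For every large $d$ there is a $K$-saturated game on $\mathbb T^d$, with $G$ and $H$ elementary abelian $2$-groups and $\log p=2^{O(\sqrt{\log d})}$, in which every schedule has*
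$$N^{\rm batch}_{\rm orbit}\ge d\cdot2^{-O_K(\sqrt{\log d})}.$$

**Corollary 4.5 (Game victory).** *Fix $K>1$ and $\rho<1$. There are randomized evaluators that use no feedback and, against every batch trainer, win with probability $1-o(1)$:*

*(i) for $\Omega_{K,\rho}((p/\log p)^{1/\kappa})$ rounds in the games of Theorem 4.1;*

*(ii) for $d\cdot2^{-O_K(\sqrt{\log d})}$ rounds in the game of Theorem 4.4(ii).*

*Conversely, against any evaluator, a batch trainer can keep the number of rounds with $r_n>0$ within the bounds of Theorems 4.2(i) and 4.4(i), in the games to which they apply.*

## 5 Limitations and broader impacts

**Limitations.** We do not determine the worst-case exponent for $\sqrt2<K\le\sqrt3$. The bounds of Theorem 4.4 differ by a factor $d^{o(1)}$. We treat only translations in abelian groups.

In both constructions $H$ is much larger than $G$, so they do not contradict [1]. This is necessary: applying the doubling argument of [1] to each cyclic factor of $H$ gives $N^{\rm batch}_{\rm orbit}=O(\log 2|H|)$ in every saturated game. A large trainer group is not sufficient, however. By Theorem 4.4(i), the logarithmic bound holds for every $H$ when $d$ and $K>1$ are fixed.

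**Broader impacts.** These are worst-case examples, and we do not claim that prompt embeddings have their geometry. They show that the accuracy with which a trainer imitates individual attack transformations does not determine how long an audit stays informative.

## 6 Conclusion

On the circle, batch augmentation in saturation is almost as fast as full augmentation. On high-dimensional tori it can need polynomially many rounds in the orbit size, or nearly linearly many in the dimension, for any fixed slack. The remaining interval of slacks and the case of non-commuting transformations are natural next questions.

## References

[1] P. Wang, J. Garcia Bourrée, A.-M. Kermarrec, V. Corruble. The Evaluation Game: Beyond static LLM benchmarking. arXiv:2605.19377, 2026.

[2] A. Shirali, R. Abebe, M. Hardt. A theory of dynamic benchmarks. ICLR, 2023.

[3] S. Majumdar, R. Chavan. Defensive sufficiency in a Stackelberg model of AI security. arXiv:2610.09892, 2026.

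[4] S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. JMLR, 2020.

[5] P. Erdős, A. Rényi. Probabilistic methods in group theory. J. Analyse Math., 1965.

[6] B. Tahmasebi, M. Weber. Test-time symmetrization: Scaling laws for model-agnostic learning under structure. arXiv:2611.24032, 2026.

[7] P. Erdős, P. Tetali. Representations of integers as the sum of $k$ terms. Random Structures & Algorithms, 1990.

[8] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'analyse fonctionnelle, 1981.

[9] M.-C. Chang. A polynomial bound in Freiman's theorem. Duke Math. J., 2002.

[10] A. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. J. Combin. Theory A, 1988.

[11] D. J. Newman. Complements of finite sets of integers. Michigan Math. J., 1967.

[12] B. Bollobás, S. Janson, O. Riordan. On covering by translates of a set. Random Structures & Algorithms, 2011.

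[13] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, D. Zuckerman. Optimal testing of Reed–Muller codes. FOCS, 2010. arXiv:0910.0641.

[14] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer. Making the long code shorter. FOCS, 2012.

[15] P. Gopalan, S. Vadhan, Y. Zhou. Locally testable codes and Cayley graphs. ITCS, 2014. arXiv:1308.5158.

[16] V. K. Wei. Generalized Hamming weights for linear codes. IEEE Trans. Inform. Theory, 1991.

[17] N. Alon, J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

## A Theory appendix

Section A.1 collects notation and cited tools, and Section A.2 analyzes the orthogonal game. Section A.3 proves the upper bounds in terms of $p$. Section A.4 treats the dimension, and Section A.5 the victory condition.

### A.1 Preliminaries

Write $S_n=E_0\cup\dots\cup E_{n-1}$. For a list $L$ of elements of $H$, with repetitions allowed, let $\Sigma(L)$ be its set of subset sums.

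**Lemma A.1 (Batch datasets).**

*(i) Under every batch strategy, $D_n\subseteq S_n+\langle h_0,\dots,h_{n-1}\rangle$.*

*(ii) Let $S\subseteq D_n\cup E_n$. If, from round $n$ on, the trainer applies the entries of a nonempty list $L$ to all its data, then $D_{n+|L|}\supseteq S+\Sigma(L)$.*

*Proof.* Both statements follow from the update rule by induction on the number of rounds. ∎

We use the following published results.

**Janson's inequality** [17, Chapter 8]. Form a random subset $A$ of a finite set by independent choices, and let $(B_i)$ be a family of subsets. Put $\mu=\sum_i\Pr[B_i\subseteq A]$ and $\Delta=\sum\Pr[B_i\cup B_j\subseteq A]$, where the second sum is over ordered pairs $i\neq j$ with $B_i\cap B_j\ne\emptyset$. Then $A$ contains no $B_i$ with probability at most $e^{-\mu+\Delta/2}$.

**Sauer–Shelah lemma** [17, Chapter 14]. If $A\subseteq\{0,1\}^\ell$ and $|A|>\sum_{i<t}\binom\ell i$, then $A$ *shatters* some $t$ coordinates: its projection onto them is all of $\{0,1\}^t$.

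**Reed–Muller testing** [13, Theorem 1]. There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0\le s<\ell$, and let $f:\mathbb F_2^\ell\to\mathbb F_2$ have relative Hamming distance $\xi$ from the polynomials of degree at most $s$. For a uniformly random affine subspace $F$ of dimension $s+1$,
$$\Pr\Big[\sum_{x\in F}f(x)=1\Big]\ge\min\{2^s\xi,\ c_0\}.$$

### A.2 Orbit covering in the orthogonal game

Let $\alpha=2$ for the Euclidean metric and $\alpha=1$ for the $\ell_1$ metric, so that $\kappa=\lceil K^\alpha\rceil$. Put $k=\kappa-1$. The hypothesis of Theorem 4.1 gives $1\le k\le R$. Let $|t|_p$ be the least absolute value of an integer congruent to $t$ modulo $p$.

**Lemma A.2 (Covered points).**

*(i) For $s,x\in G$, the point $s+[\pi(y),y]$ covers $x$ if and only if $x=s+\pi(y)$ and $\sum_a|y_a|_p^\alpha\le k$.*

*(ii) Under every batch strategy, the covered part of $G$ at round $n$ lies in $S_n+W$ for some $W\subseteq G$ with $|W|\le2^k\binom{n+k}k$.*

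*Proof.* We have
$$p^\alpha\operatorname{dist}\big(x,\ s+[\pi(y),y]\big)^\alpha=(R+1)\,|x-s-\pi(y)|_p^\alpha+\sum_a|y_a|_p^\alpha .$$
This integer is less than $K^\alpha$ exactly when it is at most $k$. Since $R+1>k$, this proves (i).

By Lemma A.1, the vectors $y$ available at round $n$ lie in a subspace $U\le\mathbb F_p^R$ of dimension at most $n$. Some projection onto at most $n$ coordinates is injective on $U$, and it does not increase $\sum_a|y_a|_p$. Hence the number of $y\in U$ with $\sum_a|y_a|_p^\alpha\le k$ is at most the number of $z\in\mathbb Z^n$ with $\|z\|_1\le k$. There are $\binom{n+k}k$ choices for the absolute values of the entries of $z$, and at most $2^k$ choices of signs. Take $W$ to be the image of these vectors $y$ under $\pi$. ∎

**Proof of Theorem 4.1.** The statement for full augmentation follows from saturation.

**Single.** By Lemma A.2(i), each training point covers at most one point of $G$. Since $|D_n|\le2n$, at least $\lceil p/2\rceil$ rounds are needed. This is attained by adding, in round $n$, the imitation of $p-1-n$ applied to $0$.

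**Batch, lower bound.** Suppose $G$ is covered at round $n$. From $|D_{i+1}|\le2|D_i|+2$ we get $p\le2^{n+1}-2$, so $n>\log_2p-1\ge k$. Lemma A.2(ii) now gives
$$p\le n\,2^k\binom{n+k}k\le n\Big(\frac{4en}k\Big)^k\le\Big(\frac{8en}k\Big)^{k+1},$$
where the last step uses $k\le2^k$. Since $k\ge\kappa/2$ and $16e<44$, we obtain $n\ge\kappa p^{1/\kappa}/44$.

**Batch, upper bound.** Let $b=\lceil p^{1/\kappa}\rceil$. The trainer first absorbs $0,\dots,b-1$. It then plays the imitations of the integers $jb^i<p$ with $1\le j<b$ and $1\le i\le k$.

Write an integer $0\le x<p$ in base $b$ as $s+\sum_{i=1}^kj_ib^i$. The nonzero terms $j_ib^i$ are distinct and have sum less than $p$, so no two are equal or opposite modulo $p$. Their imitations therefore use different coordinates of $y$. By Lemmas A.1(ii) and A.2(i), $x$ is covered. The number of rounds is at most $b+k(b-1)\le\kappa p^{1/\kappa}+1$. ∎

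**Proof of Theorem 4.2(ii).** Let $n=\lfloor c(p\ln p)^{1/\kappa}\rfloor$, where $c>0$ will depend only on $K$. Take $p$ large, so that $4n\le p$. Put $t=\lfloor\frac12\log_2n\rfloor$ and $I=\{0,\dots,2n-1\}\subseteq\mathbb F_p$.

We first find $S\subseteq I$ with $|S|\ge n$ such that no $t$ translates of $S$ contain $I$ in their union. Choose $S$ uniformly among the subsets of $I$. Only shifts in $I-I$ matter, so there are at most $(4n)^t$ tuples $(w_1,\dots,w_t)$ to consider. Fix one of them.

Each $x\in I$ avoids all the sets $S+w_i$ with probability at least $2^{-t}$. We can greedily choose at least $2n/t^2$ points $x\in I$ whose sets $\{x-w_1,\dots,x-w_t\}$ are disjoint, and for these points the events are independent. So the translates contain $I$ with probability at most $\exp(-2\sqrt n/t^2)$. The union bound over tuples is $o(1)$, while $\Pr[|S|\ge n]\ge1/2$. Hence $S$ exists.

Let the schedule begin with $n$ elements of $S$, and suppose that $G$ is covered at round $n$. By Lemma A.2(ii), $S+W=\mathbb F_p$ with $|W|=O_K(n^k)$. Each of the $p$ translates of $I$ meets more than $t$ of the sets $S+w$ with $w\in W$. Each such set meets at most $4n$ translates of $I$. Therefore
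$$tp\le4n|W|=O_K(c^\kappa p\ln p).$$
For large $p$ we have $t\ge(\ln p)/(4\kappa)$, so this is false when $c$ is small enough. ∎

### A.3 Upper bounds in terms of the orbit size

Put $\delta=\varepsilon/K$. For each $a\in G$, choose $\hat a\in H$ within distance $\delta$ of $a$. On a flat torus, also choose a lift $e_a\in\mathbb R^d$ of $\hat a-a$ with $\|e_a\|\le\delta$.

A *label* is an element $z=(a,\sigma)$ of $Z=G\times\{\pm1\}$. Set
$$v(z)=\sigma a,\qquad h(z)=\sigma\hat a,\qquad e(z)=\sigma e_a.$$
Each element of $G$ equals $v(z)$ for exactly two labels, and $e(z)$ has mean zero over $Z$.

Let $k=\lceil K^2\rceil-1$ for a flat torus, and $k=\lceil K\rceil-1$ for a general metric. Call $(z_1,\dots,z_k)\in Z^k$ *accurate* if $\sum_ih(z_i)$ is at distance less than $\varepsilon$ from $\sum_iv(z_i)$. There are $2^kp^{k-1}$ tuples with $\sum_iv(z_i)=x$. Let $w(x)$ be the fraction of them that are accurate.

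**Lemma A.3 (Accurate tuples).**

*(i) For a general metric, or if $k=1$, we have $w\equiv1$.*

*(ii) On a flat torus with $k\ge3$, we have $w(x)\ge1-k/K^2>0$ for all $x$.*

*(iii) On a flat torus with $k=2$, the set $B=\{x:w(x)<\tau\}$ has size at most $2\tau p$, for every $\tau>0$.*

*Proof.* Part (i) is the triangle inequality, since $k\delta<\varepsilon$.

For (ii), take a uniformly random tuple with $\sum_iv(z_i)=x$. Since $k\ge3$, its entries are uniform and pairwise independent. The cross terms vanish, so $\mathbb E\|\sum_ie(z_i)\|^2\le k\delta^2$. An inaccurate tuple has $\|\sum_ie(z_i)\|^2\ge K^2\delta^2$. Markov's inequality gives the claim.

For (iii), we count pairs $(a,b)\in G^2$ with $a+b\in B$ and $a-b\in B$. Let $m$ be the index of $2G$ in $G$. The system $a+b=x$, $a-b=x'$ has $m$ solutions when $x$ and $x'$ lie in the same coset of $2G$. By Cauchy–Schwarz, at least $|B|^2/m$ pairs $(x,x')\in B^2$ do so. Hence at least $4|B|^2$ pairs of labels satisfy both conditions $v(z)\pm v(z')\in B$.

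Reversing the sign of $z'$ preserves this set of pairs. By the parallelogram law, one of the vectors $e(z)\pm e(z')$ has squared norm at most $2\delta^2<\varepsilon^2$. So at least $2|B|^2$ accurate pairs have their sum in $B$. By the definition of $B$, there are at most $4\tau p|B|$ such pairs. ∎

**Lemma A.4 (Random lists).** *Let $S\subseteq G$ have size $n$, with $3^kn^k\le p$. Select each $(i,z)\in\{1,\dots,k\}\times Z$ independently with probability $n/p$. Let $L$ contain one copy of $h(z)$ for each selected pair. Then $\mathbb E|L|=2kn$, and each $x\in G$ is left uncovered by $S+\Sigma(L)$ with probability at most*
$$\exp\Big(-\frac{n^k}p\sum_{s\in S}w(x-s)\Big).$$

*Proof.* Consider the accurate tuples with $x-\sum_iv(z_i)\in S$. If all the pairs $(i,z_i)$ of one such tuple are selected, then $x$ is covered. For this family, the mean in Janson's inequality is
$$\mu=\frac{2^kn^k}p\sum_{s\in S}w(x-s).$$
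Given one tuple and a set of $j\geq1$ positions, at most $n2^jp^{j-1}$ tuples of the family differ from it in exactly those positions. Hence
$$\Delta\le\mu\sum_{j=1}^{k-1}\binom kj\,n2^jp^{j-1}\Big(\frac np\Big)^j\le\mu\,\frac{3^kn^k}p\le\mu .$$
The failure probability is at most $e^{-\mu/2}$, which gives the claim. ∎

**Proof of Theorem 4.2(i).** Absorption alone takes $p$ rounds, so we may assume that $p$ is large in terms of $K$. The trainer waits until it holds a set $S$ of $n$ distinct queries, with $n$ chosen below. By Lemma A.1(ii), it then suffices to find a list $L$ of length $O_K(n)$ such that $S+\Sigma(L)$ covers $G$. In both cases below $n^k=o(p)$, so Lemma A.4 applies.

**Cases (i) and (ii) of Lemma A.3.** Here $w\ge\eta$ for some $\eta=\eta(K)>0$. Take $n=\lceil(2\eta^{-1}p\ln p)^{1/(k+1)}\rceil$. Each point is left uncovered with probability at most $p^{-2}$. By Markov's inequality, $|L|\le8kn$ with probability at least $3/4$. A suitable list therefore exists.

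**Case (iii).** Take $\tau=(p\ln p)^{-1/5}$ and $n=\lceil2(p\ln p)^{2/5}\rceil$. Form the list of Lemma A.4. In addition, append $\hat a$ for each $a\in B$ independently with probability $4\ln p/n$. The expected length is at most $4n+8\tau p\ln p/n\le6n$.

Fix $x\in G$. If at least half of $x-S$ lies outside $B$, Lemma A.4 bounds its failure probability by $\exp(-n^3\tau/(2p))\le p^{-4}$. Otherwise at least $n/2$ elements $a\in B$ satisfy $x-a\in S$, and appending any one of their imitations covers $x$. The failure probability is then at most $(1-4\ln p/n)^{n/2}\le p^{-2}$. The union bound and Markov's inequality again give a suitable list. ∎

**Proof of Corollary 4.3.** Let $n=\lceil\log_2p\rceil+3$, and draw independent uniform labels $z_1,\dots,z_n$. Let $I$ be a uniformly random subset of $\{1,\dots,n\}$. Let $\nu$ be the law of $\sum_{i\in I}v(z_i)$ given the labels.

Two distinct subsets have equal sums with probability $1/p$, so $\mathbb E\sum_x\nu(x)^2\le2^{-n}+1/p$. By Cauchy–Schwarz, the expected total variation distance from $\nu$ to the uniform law is at most $\frac12\sqrt{p2^{-n}}<1/4$. Also $\mathbb E\|\sum_{i\in I}e(z_i)\|^2\le n\delta^2/2$. So the expected fraction of subsets with error at least $\sqrt{2n}\,\delta$ is at most $1/4$.

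Fix labels for which this distance and this fraction add up to less than $1/2$. The sums of the subsets with error below $\sqrt{2n}\,\delta$ then form a set $A\subseteq G$ with $|A|>p/2$. Hence $A+A=G$. Playing each $h(z_i)$ twice, starting with the first query, covers $G$ with error below $\sqrt{8n}\,\delta\le\varepsilon$.

The second statement follows from Theorem 4.1, because $\kappa p^{1/\kappa}/\log p\to\infty$ when $\kappa=o(\log p)$. ∎

### A.4 Orbit covering in dimension $d$

**Proof of Theorem 4.4(i).** Keep the notation $\hat a$, $e_a$, $\delta$, and put $\gamma=\varepsilon-\delta=(K-1)\delta$. Take a longest list $a_1,\dots,a_n$ in $G$ such that the $2^n$ subset sums of the $\hat a_i$ are pairwise at distance at least $\gamma$.

Appending any $a\in G$ destroys this property. So $\hat a$ is at distance less than $\gamma$ from a difference of two subset sums, and $a$ is at distance less than $\varepsilon$ from it. Playing $\pm\hat a_1,\dots,\pm\hat a_n$ after the first query therefore covers $G$ within $2n+1$ rounds.

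To bound $n$, consider the subsets $I$ with a given value of $\sum_{i\in I}a_i$. Their vectors $\sum_{i\in I}e_{a_i}$ are $\gamma$-separated and lie in a ball of radius $n\delta$. Comparing volumes gives
$$2^n\le p\Big(1+\frac{2n}{K-1}\Big)^d\le p\Big(1+\frac{2d}{K-1}\Big)^d\Big(1+\frac nd\Big)^d .$$
Since $\log_2(1+x)\le1+x/2$ for $x\ge0$, we obtain
$$n\le2\log_2p+2d+2d\log_2\Big(1+\frac{2d}{K-1}\Big).\qquad∎$$

**The Reed–Muller construction.** Let $r$ be an integer that is large in terms of $K$, and put $\ell=2^r$. Let $\mathcal P$ be the space of polynomial functions of degree at most $r$ on $\mathbb F_2^\ell$. Its dimension is $M=\sum_{i\le r}\binom\ell i$.

Every linear functional $\phi\in\mathcal P^*$ has the form $\phi_Y(P)=\sum_{y\in Y}P(y)$ for some $Y\subseteq\mathbb F_2^\ell$. Let $|\phi|$ be the least size of such a set $Y$. Using the coordinate functions $x_1,\dots,x_\ell$, define the linear map
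$$\pi(\phi)=(\phi(x_1),\dots,\phi(x_\ell))\in\mathbb F_2^\ell .$$
It satisfies $\pi(\phi_{\{a\}})=a$.

The indicator $1_F$ of an affine subspace $F$ of codimension $r$ lies in $\mathcal P$. For a uniformly random such $F$, put $\operatorname{rej}(\phi)=\Pr[\phi(1_F)=1]$. We write $\operatorname{wt}$ for Hamming weight.

**Lemma A.5 (Embedding).** *We have $\operatorname{rej}(\phi_{\{a\}})=2^{-r}$ and $\operatorname{rej}(\phi)\ge\min\{2^{-r-1}|\phi|,\ c_0\}$. Moreover, for $m=24\cdot2^r(M+1)$ there is a linear map $c:\mathcal P^*\to\mathbb F_2^m$ with*
$$\tfrac12m\operatorname{rej}(\phi)\le\operatorname{wt}(c(\phi))\le\tfrac32m\operatorname{rej}(\phi)\qquad\text{for all }\phi .$$

*Proof.* The first identity says that $\Pr[a\in F]=2^{-r}$. By Reed–Muller duality, $\phi_Y=0$ exactly when $1_Y$ has degree at most $s=\ell-r-1$. So $|\phi_Y|$ is the Hamming distance from $1_Y$ to the polynomials of degree at most $s$. The testing theorem, with $\xi=2^{-\ell}|\phi_Y|$, gives the lower bound on $\operatorname{rej}$.

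Sample $F_1,\dots,F_m$ independently and set $c(\phi)=(\phi(1_{F_i}))_{i\le m}$. For large $r$, every nonzero $\phi$ has $\operatorname{rej}(\phi)\ge2^{-r-1}$. By the Chernoff bound, it violates the displayed inequalities with probability at most $2e^{-m\operatorname{rej}(\phi)/12}\le2e^{-M-1}$. The union bound over the $2^M$ functionals is less than $1$. ∎

Let $d_r=(\ell+1)m$. For $x\in\mathbb F_2^\ell$ and $y\in\mathbb F_2^m$, now write $[x,y]=\frac12(x,\dots,x,y)\in\mathbb T^{d_r}$, with $x$ repeated $m$ times. Define
$$G=\{[x,0]:x\in\mathbb F_2^\ell\},\qquad H=\{[\pi(\phi),c(\phi)]:\phi\in\mathcal P^*\},\qquad 4\varepsilon^2=\tfrac32K^2m2^{-r}.$$
We identify $G$ with $\mathbb F_2^\ell$, so $p=2^\ell$. For the rest of this section, put $k=\lceil6K^2\rceil$.

**Lemma A.6 (Covered points).** *This game is $K$-saturated. For $s,x\in G$, if $s+[\pi(\phi),c(\phi)]$ covers $x$, then $x=s+\pi(\phi)$ and $|\phi|\le k$.*

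*Proof.* Four times the squared distance between these two points is
$$m\operatorname{wt}(x+s+\pi(\phi))+\operatorname{wt}(c(\phi)).$$
For $s=0$ and $\phi=\phi_{\{x\}}$ this is at most $\frac32m2^{-r}$, which proves $K$-saturation.

Take $r$ large enough that $3K^22^{-r}\le c_0$. Then $4\varepsilon^2<m$, so covering forces $x=s+\pi(\phi)$. By Lemma A.5 it also forces $\operatorname{rej}(\phi)<3K^22^{-r}\le c_0$, and hence $|\phi|<6K^2$. ∎

Put $j=\lceil\log_2(2k)\rceil$. Choose $\beta\in(0,1/2]$ whose binary entropy is at most $1/(4k)$. Both depend only on $K$. Set
$$t=\lfloor\beta\ell\rfloor,\qquad N_r=\binom t{r-j}.$$

**Lemma A.7 (Sparse functionals in a subspace).** *For large $r$, every subspace $U\le\mathcal P^*$ of dimension less than $N_r$ contains at most $p^{1/3}$ functionals with $|\phi|\le k$.*

*Proof.* Let $A$ be the union of all sets $Y$ with $|Y|\le k$ and $\phi_Y\in U$. The number of functionals in question is at most $(|A|+1)^k$. For each $y\in A$, fix one such set $Y(y)$ containing $y$.

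Choose a uniformly random affine map $T:\mathbb F_2^\ell\to\mathbb F_2^j$, and put
$$A'=\{y\in A:\ Y(y)\cap T^{-1}(0)=\{y\}\}.$$
The values of $T$ are uniform and pairwise independent. So each $y\in A$ lies in $A'$ with probability at least $2^{-j}(1-k2^{-j})\ge2^{-j-1}$. Fix $T$ with $|A'|\ge2^{-j-1}|A|$.

The indicator $Q$ of $T^{-1}(0)$ has degree at most $j$. For every polynomial $P$ of degree at most $r-j$, we therefore have $QP\in\mathcal P$ and
$$\phi_{Y(y)}(QP)=P(y)\qquad\text{for all }y\in A'.$$
Suppose that $A'$ shatters $t$ coordinates. The $N_r$ multilinear monomials $P$ of degree $r-j$ in these coordinates are then linearly independent on $A'$. By the displayed identity, the $N_r$ linear forms $\phi\mapsto\phi(QP)$ are linearly independent on $U$. This contradicts $\dim U<N_r$.

The Sauer–Shelah lemma now gives $|A'|\le\sum_{i<t}\binom\ell i\le2^{\ell/(4k)}$. Consequently $(|A|+1)^k\le2^{k(j+2)}2^{\ell/4}\le2^{\ell/3}$ for large $r$. ∎

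**Proof of Theorem 4.4(ii).** Suppose that the evaluator sends one query per round, and let $n<N_r$. By Lemma A.1, the functionals available to the trainer at round $n$ lie in a subspace of dimension at most $n$. By Lemmas A.6 and A.7, at most $np^{1/3}$ points of $G$ are covered. Since $N_r\le\ell^r=2^{r^2}\le p^{1/6}$ for large $r$,
$$\text{at most }\sqrt p\text{ points of }G\text{ are covered at each round }n<N_r. \tag{1}$$
In particular $N^{\rm batch}_{\rm orbit}\ge N_r$.

It remains to compare $N_r$ with the dimension. From $(\ell/r)^r\le M\le(e\ell/r)^r$ and $\ell=2^r$, we get
$$d_r=(\ell/r)^r\,2^{O(r)},\qquad N_r\ge(t/r)^{r-j}\ge(\ell/r)^r\,2^{-O_K(r)}.$$
Thus $\log_2d_r=r^2-r\log_2r+O(r)$, and $d_{r+1}\le d_r2^{O(r)}$.

Given a large $d$, take the largest $r$ with $d_r\le d$, and pad all points with zero coordinates. Then $r=(1+o(1))\sqrt{\log_2d}$. Hence $N_r\ge d\cdot2^{-O_K(\sqrt{\log d})}$ and $\log_2p=2^r=2^{O(\sqrt{\log d})}$. ∎

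### A.5 Game victory

**Proof of Corollary 4.5.** Lemma A.2(ii) and statement (1) hold along every play, so they apply to adaptive and randomized trainers.

**Part (i).** Put $n_0=\lceil3\log_2p\rceil$ and $b=\lceil\log_2p\rceil$. In each of the first $n_0$ rounds, the evaluator draws a uniform $g_n\in G$, adds the $g_n$-translate of its whole dataset, and sends $\{g_n\}$. By Lemma A.2(ii), the probability that any of these queries is covered is $O_K(n_0^{\kappa+1}/p)=o(1)$.

The $2^{n_0}-1$ nonempty subset sums of the $g_n$ are uniform and pairwise independent in $\mathbb F_p$. By Chebyshev's inequality, they omit a given point with probability at most $p/(2^{n_0}-1)$. So with probability $1-O(1/p)$, the evaluator now holds all of $G$. In that case it sends a fresh uniform $b$-element subset of $G$ in every later round.

Let $\lambda=2^{-2/(1-\rho)}$. By Lemma A.2(ii), the covered fraction of $G$ at round $n$ is $O_K(bn^\kappa/p)$. This is at most $\lambda$ for all $n\le c(p/\log p)^{1/\kappa}$, for a suitable $c=c(K,\rho)>0$. In such a round, $r_n\le\rho$ requires at least $(1-\rho)b$ covered queries. This has probability at most $2^b\lambda^{(1-\rho)b}=2^{-b}\le1/p$. The union bound over these rounds is $o(1)$.

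**Part (ii).** In each round the evaluator translates $0$ by a fresh uniform element of $G$ and sends the result. By (1), it has $r_n=1$ for all $n<N_r$, except with probability at most $N_r/\sqrt p\le p^{-1/3}$.

**Converse.** The trainer of Theorem 4.2(i) waits for $n$ distinct queries and then covers $G$ in $O_K(n)$ further rounds, whatever the evaluator sends. Every round with a positive miss ratio supplies a new query, so at most $n$ such rounds occur during the wait. The trainer of Theorem 4.4(i) waits for only one query, and the same argument applies. ∎
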